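# What FedHL Remembers: Limit Laws for the Cached Tail in Heterogeneous Federated Low-Rank Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated fine-tuning with Low-Rank Adaptation (LoRA) lets each client train at a rank it can afford. FedHL supports unequal ranks by keeping a full-rank model on the server and distributing its truncations. The part of this model beyond the largest client rank is stored, but no client sees it. We ask what this cached tail contains. We prove that it evolves over a number of rounds of the order of the inverse squared step size, which is the horizon of the usual $1/\sqrt T$ schedule, and we derive its limiting differential equation for smooth losses. The tail is fed by disagreement between clients, and not by the part of the gradient that the rank constraint leaves out. For least squares with a target of the largest client rank, we solve the limiting dynamics. With isotropic gradient noise, the tail ascends a log-determinant barrier objective. With exact gradients, its singular values grow linearly until they reach the smallest retained one, and then stay there. Arbitrarily small heterogeneity can thus turn a rank-one target into the identity matrix. The truncated model still attains the $\mathcal O(1/\sqrt T)$ rate, and in noiseless least squares one spare rank restores this rate for the full model.

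## I. Introduction

Federated Learning (FL) adapts a shared model to data that remain with their owners [3]. LoRA makes this affordable for foundation models, because clients train and transmit only two thin factors [2]. When resources differ, the factors have different ranks, and the server must reconcile them [4], [5].

FedHL, introduced by Peng et al. [1], does so with a persistent full-rank matrix. Each client trains a truncated singular value decomposition (SVD) of this matrix, and the server adds the resulting increments to the untruncated matrix. The authors state an $\mathcal O(1/\sqrt T)$ stationarity bound for the server model. They also attribute its advantage at equal ranks to high-rank information retained in the cache.

However, the cache has an unusual status. Every round writes to the components beyond the largest client rank, while no client evaluates its loss on them. This raises a basic question: **what accumulates in the part of the model that nobody trains?**

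In this paper, we answer the question for small step sizes, with local SGD performed on the LoRA factors. Our contributions are as follows.

- We derive the limiting equation of the tail near a stable solution. It allows unequal ranks, several local steps, gradient noise and FedHL's adaptive weights (Theorem 1).
- We give an exact formula for the growth of the tail's singular values. Nondegenerate noise keeps them below the retained spectrum, and in least squares it acts as a log-determinant barrier (Theorem 2).
- For noiseless least squares, we follow the algorithm through the closing of the spectral gap, where truncation is discontinuous. We obtain a clipping law and an error floor whose height does not depend on the magnitude of the heterogeneity (Theorem 3). One spare rank removes the floor (Theorem 4).

Section II reviews related work, and Section III fixes the algorithm. Section IV identifies what enters the tail. Section V states the results, Section VI gives examples, and Section VII concludes. Sections VIII–X contain the proofs. Table I collects the notation.

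**Table I. Main notation.**

| Symbol | Meaning |
|---|---|
| $r_i$, $r$ | Rank of client $i$, largest rank |
| $W^q$ | Rank-$q$ truncated SVD of $W$ |
| $K$, $\eta$, $h=K\eta$ | Local steps, learning rate, step per round |
| $\tau=th^2$ | Slow time at round $t$ |
| $X^*$, $s$ | Rank-$r$ solution, its $r$-th singular value |
| $e$, $Z$ | Error in the visible blocks, tail block |
| $S$, $D$ | Source and repulsion terms of the tail |

## II. Related Works

### A. LoRA for Federated Learning

HetLoRA [4] pads and truncates factors, while FlexLoRA [5] averages products and redistributes them by SVD. Wu et al. [6] show that the latter suppresses components above the smallest client rank. FedEx-LoRA [7] isolates the difference between the average of products and the product of averages, and merges it into the frozen weights, where clients do see it.

The closest work is by Wang et al. [8]. Their Theorem 3.1 shows that one round of SVD-initialized training has a normal component of order $K^2\eta^2$, given by the product of the factor displacements. Lemma 1 below starts from the same expansion. For their error-feedback method, they bound the buffers under damping, and their rate without damping assumes that the buffers are small. We determine the accumulated content of FedHL's undamped cache and find that it has order one.

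### B. Slow Dynamics of Stochastic Gradient Methods

Motion along a manifold of equilibria was studied by Katzenberger [9], and on the $\eta^{-2}$ time scale for SGD and Local SGD in [10], [11]. A related drift occurs in linear autoencoders [12]. Theorem 1 is an averaging result of this kind, proved by the standard perturbed test function method [13]. Here the manifold consists of server models with a common truncation, and the loss is not constant on it.

These averaging results need smoothness, which fails in the regime of Theorem 3. We also use the known derivative of the truncated SVD [14], an analogue of Dyson's eigenvalue repulsion [15], and a comparison with Moreau's projection scheme [16].

## III. Preliminaries

### A. Truncation

Let $W\in\mathbb R^{d\times k}$ have SVD $\sum_j\sigma_ju_jv_j^\top$ with decreasing $\sigma_j$. Then $W^q$ is the sum of the first $q$ terms. Ties may be broken arbitrarily.

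We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Positive constants $c,C$ may change between lines. They depend on the problem, including its dimensions and $K$, but not on $h$ or $t$.

### B. The FedHL Algorithm

Client $i\in[N]$ has loss $f_i$, stochastic gradient $g_i(\cdot;\xi)$ and rank $r_i$. The global loss $f$ is a weighted average of the $f_i$, and $r=\max_ir_i<\min(d,k)$.

In round $t$, the server computes one SVD of $W_t$. It sends client $i$ the matrix $B_i$ with columns $\sqrt{\sigma_j}u_j$ and the matrix $A_i$ with rows $\sqrt{\sigma_j}v_j^\top$, for $j\le r_i$. The client takes $K$ steps

$$
(B,A)\leftarrow(B-\eta gA^\top,\ A-\eta B^\top g),\qquad g=g_i(BA;\xi),
$$

and returns $(B_i',A_i')$. The server sets

$$
W_{t+1}=W_t+\sum_ip_i(W_t)\,\big(B_i'A_i'-W_t^{r_i}\big).\tag{1}
$$

The weights in [1] are proportional to $1/(\hat r_i^2+\epsilon)$, where $\hat r_i=\|W_t-W_t^{r_i}\|^2$. They are uniform when all ranks are equal.

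## IV. The Cached Tail of FedHL

### A. The Effect of One Round

Let $\bar g_i$ be the average of $g_i(W^{r_i};\xi)$ over the $K$ samples that client $i$ uses in a round. Define

$$
\tilde F(W)=-\sum_ip_i\big(\bar g_iA_i^\top A_i+B_iB_i^\top\bar g_i\big),\qquad
\tilde S(W)=\sum_ip_i\,\bar g_i(W^{r_i})^\top\bar g_i,
$$

and let $F=\mathbb E\tilde F$.

**Lemma 1.** *Under Assumption 1 below, uniformly for bounded $W$ and small $h$, the next server model is*

$$
W^+=W+h\tilde F+h^2\tilde S+\sum_i\big(O(h^2)A_i+B_i\,O(h^2)\big)+O(h^3).\tag{2}
$$

*Proof.* The factors move by $O(h)$ during the round. Their displacements are therefore $\Delta B_i=-h\bar g_iA_i^\top+O(h^2)$ and $\Delta A_i=-hB_i^\top\bar g_i+O(h^2)$. Substitute these into $B_i'A_i'-B_iA_i=\Delta B_iA_i+B_i\Delta A_i+\Delta B_i\Delta A_i$. ∎

### B. Visible and Hidden Blocks

Fix a rank-$r$ matrix $X^*$ with singular values $s_1>\dots>s_r=s>0$. In its singular bases, write

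$$
X^*=\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix},\qquad
W=X^*+e+Z=\begin{pmatrix}\Sigma+e_{11}&e_{12}\\e_{21}&Z\end{pmatrix}.
$$

We identify $Z$ with its embedding in the lower right block. For any matrix $Y$, let $Y_\parallel$ be $Y$ with that block set to zero. Let $Y_{[j]}$ be the vector that stacks column $j$ of $Y_{21}$ on column $j$ of $Y_{12}^\top$. Put

$$
\mathcal B=\{Z:\|Z\|_2<s\},\qquad
\widehat Z=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},\qquad
G_j=(s_jI-\widehat Z)^{-1}.
$$

All models $X^*+Z$ with $Z\in\mathcal B$ give the clients the same truncations. At such a model, only the term $h^2\tilde S$ in (2) reaches the tail at leading order. Its mean is $h^2S(Z)$, where

$$
S(Z)=\sum_ip_i(X^*+Z)\ \mathbb E\big[(\bar g_i)_{21}\,\Sigma^{r_i}\,(\bar g_i)_{12}\big]\tag{3}
$$

and $\bar g_i$ is evaluated at $(X^*)^{r_i}$. We use (3) to define $S(Z)$ for every $Z$. With constant weights, $S$ is a constant matrix.

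The block $(\bar g_i)_{22}$ describes what a model of higher rank could learn. It does not appear in (3).

## V. Convergence Analysis

**Assumption 1.** Each $g_i(\cdot;\xi)$ is smooth and has mean $\nabla f_i$. It and each of its derivatives are bounded on bounded sets, uniformly in $\xi$. Samples are independent across clients and steps. The weights are positive smooth functions of $(\hat r_1,\dots,\hat r_N)$ that sum to one.

**Assumption 2.** $F(X^*+Z)=0$ for all $Z\in\mathcal B$. With constant weights, this just says $F(X^*)=0$.

**Assumption 3.** For $Z\in\mathcal B$, all eigenvalues of $J(Z)=\partial_eF_\parallel(X^*+e+Z)|_{e=0}$ have negative real part.

**Proposition 1.** *Under Assumption 1, Assumptions 2 and 3 hold in each of the following settings.*

- **(E) Equal ranks, general losses.** *All ranks equal $r$, the weights are constant, and $X^*$ is a local minimizer of $f=\sum_ip_if_i$ on the rank-$r$ manifold, with positive definite Hessian on that manifold.*
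- **(LS) Least squares, general ranks.** *The losses are $f_i(W)=\frac12\|W-M_i\|^2$, and every rank class has the same mean target $M$:*
$$\sum_{i:r_i=q}p_i(W)(M_i-M)=0\quad\text{for all }q,W.$$
*Moreover, $X^*=M^r$ and $\sigma_{r+1}(M)<s$.*

In (LS), the global loss is $\frac12\|W-M\|^2$ up to a constant. For FedHL's weights, the condition says that the plain average of the targets in each rank class is $M$.

Gradient noise contributes a second term to the tail dynamics. Let $\chi=\tilde F(X^*+Z)$, which has mean zero and $\chi_{22}=0$. With $[\cdot]_{\rm ur}$ denoting the upper right $(d-r)\times(k-r)$ block and $J=J(Z)$, define

$$
\begin{aligned}
Q_Z(e)&=\sum_{j\le r}\big[G_je_{[j]}(Je)_{[j]}^\top+(Je)_{[j]}e_{[j]}^\top G_j\big]_{\rm ur},\\
\Phi_Z(e)&=\int_0^\infty Q_Z\big(\exp(uJ)e\big)\,du,\qquad D(Z)=\mathbb E\,\Phi_Z(\chi).
\end{aligned}\tag{4}
$$

We call $W_0$ *attracted* if the solution of $\dot W=F(W)$ from $W_0$ tends to $X^*$ and satisfies $\sigma_{r_i}>\sigma_{r_i+1}$ throughout, for all $i$. Every rank-$r$ matrix near $X^*$ is attracted, since $F$ is tangent to the rank-$r$ manifold and $J(0)$ is stable.

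**Theorem 1 (Limit equation).** *Under Assumptions 1–3, suppose that the solution of*

$$
\dot Z=S(Z)+D(Z),\qquad Z(0)=0,\tag{5}
$$

*stays in $\mathcal B$ on $[0,\tau_0]$. Let $W_0$ be attracted and let $T=\lfloor\tau_0/h^2\rfloor$. Then, as $h\to0$,*

$$
\max_{h^{-3/2}\le t\le T}\|W_t-X^*-Z(th^2)\|\to0\quad\text{in probability},
$$

*and*

$$
\frac1T\sum_{t<T}\|W_t^r-X^*\|^2=O_{\mathbb P}(h).
$$

**Remark 1.** The learning rate $\eta=1/(LK\sqrt T)$ of [1] corresponds to $\tau_0=L^{-2}$. The truncated model then has mean squared error of order $1/\sqrt T$, while $W_T$ tends to $X^*+Z(L^{-2})$. Increasing $T$ does not remove the tail.

**Remark 2.** With exact gradients and constant weights, $D=0$ and $Z(\tau)=\tau S$ until $\tau\|S\|_2=s$. If, in addition, all targets in (LS) equal $M$, then $S=0$. The limiting tail is then empty, although the residual $M-M^r$ is left to be learned.

**Theorem 2 (Repulsion by noise).** *Let Assumptions 1–3 hold.*

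*(a) Let $Z\in\mathcal B$, and let $x,y$ be unit vectors with $Zy=zx$ and $Z^\top x=zy$. With $\omega_\pm=(x;\pm y)/\sqrt2$,*

$$
x^\top D(Z)y=-\frac12\sum_{j\le r}\mathbb E\left[\frac{(\omega_+^\top\chi_{[j]})^2}{s_j-z}-\frac{(\omega_-^\top\chi_{[j]})^2}{s_j+z}\right].\tag{6}
$$

*(b) If the gradient noise of some rank-$r$ client has nonsingular covariance at $X^*$, then $\sup_{\tau\ge0}\|Z(\tau)\|_2<s$. Hence Theorem 1 applies for every $\tau_0$.*

*(c) Consider (LS) with $\operatorname{rank}M=r$ and constant weights. Let $g_i(W;\xi)=W-M_i+\xi$, where $\xi$ has uncorrelated entries of variance $\nu^2>0$. Then (5) is gradient ascent on*

$$
\langle S,Z\rangle+\frac12\sum_{j\le r}\mu_j\log\det(s_j^2I-Z^\top Z),\qquad
\mu_j=\frac{s_j^2\nu^2}{K}\sum_{i:r_i\ge j}p_i^2.\tag{7}
$$

*If $S=\sum_lc_lx_ly_l^\top$ is an SVD, then $Z(\tau)=\sum_lz_l(\tau)x_ly_l^\top$, where*

$$
\dot z_l=c_l-\sum_{j\le r}\frac{\mu_jz_l}{s_j^2-z_l^2},\qquad z_l(0)=0.
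$$

**Remark 3.** A simple positive singular value of the tail moves at rate $x^\top(S+D)y$. By (3) and (6), at a given $Z$ this rate involves neither the Hessians nor the lower right blocks of the gradients. With equal ranks and $\bar g=\sum_ip_i\bar g_i$, the same formulas give

$$
\dot Z(0)=\mathbb E\sum_ip_i\,(\bar g_i-\bar g)_{21}\,\Sigma\,(\bar g_i-\bar g)_{12}.
$$

This cross-client covariance is the leading coefficient, in the tail block, of the aggregation residual of [7].

**Remark 4.** With equal ranks and uniform weights, $\mu_j=s_j^2\nu^2/(KN)$. At fixed $S$ and $\tau$, reducing the gradient noise therefore increases the server's error.

Without noise, the tail reaches the retained spectrum and Theorem 1 stops applying. The next result continues past this collision. Let $\operatorname{clip}$ replace each singular value $z$ by $\min(z,s)$. It is the Euclidean projection onto $\overline{\mathcal B}$.

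**Theorem 3 (Clipping law).** *Consider (LS) under Assumption 1, with exact gradients and $\operatorname{rank}M=r$. Suppose that $\varepsilon=\|W_0-M\|+\sqrt h$ is sufficiently small.*

*(a) Let $Y_0=0$ and $Y_{t+1}=\operatorname{clip}(Y_t+h^2S(Y_t))$. For each $\tau_0$, we have $\|W_t-M-Y_t\|\le C_{\tau_0}\sqrt\varepsilon$ whenever $th^2\le\tau_0$. With constant weights, this reads*

$$
W_t=M+\operatorname{clip}(th^2S)+O(\sqrt\varepsilon).
$$

*(b) Let the weights be constant, and let $S=\sum_{l=1}^nc_lx_ly_l^\top$ be an SVD with $c_1\ge\dots\ge c_n>0$. For **all** $t\ge s/(c_nh^2)$, the matrix $W_t-M$ lies within $C\sqrt\varepsilon$ of*

$$
\mathcal F=\{Y\in\overline{\mathcal B}:\ Yy_l=sx_l,\ Y^\top x_l=sy_l\ \text{ for }l\le n\}.
$$

*In particular, $\|W_t-M\|\ge s\sqrt n-C\sqrt\varepsilon$. If $S$ has full rank, $\mathcal F$ consists of the single matrix $s\sum_lx_ly_l^\top$.*

*(c) Over any $\lceil h^{-2}\rceil$ consecutive rounds, the average of $\|W_t^r-M\|^2$ is at most $Ch$.*

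**Remark 5.** Multiplying all deviations $M_i-M$ by $\lambda\ne0$ multiplies $S$ by $\lambda^2$. This changes the time needed to reach the floor, but leaves $\mathcal F$ unchanged.

**Theorem 4 (One spare rank).** *Take losses and weights as in (LS) and Assumption 1, with exact gradients, but let $1\le\operatorname{rank}M<r$. If $\|W_0-M\|$ and $h$ are sufficiently small, then for all $t$,*

$$
\|W_t-M\|\le C\Big(\sqrt h+\frac1{1+ht}\Big).
$$

*For $h=1/\sqrt T$, it follows that $T^{-1}\sum_{t<T}\|\nabla f(W_t)\|^2=\mathcal O(1/\sqrt T)$.*

## VI. Examples

Let $E_{jl}$ denote the matrix units of $\mathbb R^{d\times d}$. Take $M=E_{11}$ and $2(d-1)$ rank-one clients with exact gradients and targets

$$
M\pm\lambda(E_{1l}+E_{l1}),\qquad l=2,\dots,d.
$$

Start at the optimum, $W_0=M$.

**A rank-one target becomes the identity.** Here $S=\frac{\lambda^2}{d-1}I$. For every $\lambda\ne0$ and small $h$, Theorem 3 shows that $W_t$ eventually stays within $O(h^{1/4})$ of $I_d$. The excess loss of $I_d$ is $(d-1)/2$, whereas that of the zero adapter is $1/2$. If the clients have rank two instead, Theorem 4 gives an eventual error of $O(\sqrt h)$.

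**An exact trajectory.** Let $d=2$, $\lambda=K=1$ and $\eta=1/\sqrt T$. At $W=\operatorname{diag}(1,z)$ with $0\le z<1$, the clients return $B'=(1,\pm\eta)^\top$ and $A'=(1,\pm\eta)$. Each round therefore adds $\eta^2$ to $z$, so

$$
W_t=\operatorname{diag}(1,t/T),\qquad \frac1T\sum_{t<T}\|\nabla f(W_t)\|^2\longrightarrow\frac13 .
$$

This instance satisfies the three assumptions of [1] with $L=1$, and its truncation errors are bounded. The bound in [1, Theorem 2] tends to zero, so it cannot hold when SGD acts on the factors. Its derivation models local training as gradient steps on the product $BA$, which omits the term $\tilde S$.

## VII. Conclusion

In this paper, we determined what FedHL stores beyond the largest client rank. The tail integrates products of client gradients. It is restrained by gradient noise or, in noiseless least squares, by collision with the retained spectrum. The results support using $W_t^r$ as the output in place of $W_t$.

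Our analysis concerns one adapted matrix, full participation, plain SGD and small steps in the basin of a stable solution. It does not contradict the experiments of [1], which use at most 20 rounds. The noiseless dynamics after collision remain open for general losses and for targets of rank above $r$.

## VIII. Proofs of Proposition 1 and Theorem 1

### A. Local Geometry

Let $Z$ range over a compact subset of $\mathcal B$, and let $e$ be small. The top $r$ singular values of $W$ are then simple, so the truncations, the weights, $\tilde F$ and $\tilde S$ are smooth in $(e,Z)$.

The leading left and right singular subspaces are spanned by the columns of $\binom Ia$ and $\binom Ib$, where $a,b=O(\|e\|)$. Since $W$ and $W^\top$ map these subspaces to each other,

$$
a\Sigma-Zb=e_{21}+O(\|e\|^2),\qquad b\Sigma-Z^\top a=e_{12}^\top+O(\|e\|^2).\tag{8}
$$

Thus the stacked $j$-th columns of $a$ and $b$ equal $G_je_{[j]}+O(\|e\|^2)$.

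We have $(-a,\ I)B_i=0$ and $A_i(-b,\ I)^\top=0$. Hence $(-a,\ I)\,\tilde F\,(-b,\ I)^\top=0$, that is,

$$
\tilde F_{22}=a\tilde F_{12}+\tilde F_{21}b^\top-a\tilde F_{11}b^\top.
$$

Under Assumption 2, $F_\parallel=Je+O(\|e\|^2)$. Therefore

$$
\tilde F_{22}=O(\|e\|),\qquad F_{22}=Q_Z(e)+O(\|e\|^3).\tag{9}
$$

The last $d-r$ rows of $B_i$ and the last $k-r$ columns of $A_i$ are $O(\|e\|)$. So Lemma 1 gives

$$
e^+=e+h\tilde F_\parallel+O(h^2),\qquad
Z^+=Z+h\tilde F_{22}+h^2\tilde S_{22}+O(h^2\|e\|+h^3).\tag{10}
$$

### B. Proof of Proposition 1

**Setting (E).** Put $X=W^r$ and $\mathcal M_X(Y)=Y(X^\top X)^{1/2}+(XX^\top)^{1/2}Y$. This map annihilates the normal space at $X$, so $F(W)=-\mathcal M_X(\operatorname{grad}f(X))$, with the gradient taken on the manifold. Assumption 2 follows.

Differentiating gives $J=-\mathcal MH\mathcal D$. Here $H$ is the Hessian on the manifold, $\mathcal M=\mathcal M_{X^*}$, and $\mathcal D=\partial_eW^r$.

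By (8), $\mathcal D$ fixes $e_{11}$ and multiplies $e_{[j]}$ by $s_jG_j$. The map $\mathcal M$ multiplies $(e_{11})_{jl}$ by $s_j+s_l$ and $e_{[j]}$ by $s_j$. Thus $\mathcal{DM}$ is symmetric positive definite. The matrix $-J$ is similar to $(\mathcal{DM})H$, a product of two positive definite matrices, and so has positive eigenvalues.

**Setting (LS).** For $j\le r_i$, we have $W^{r_i}v_j=Wv_j$ and $u_j^\top W^{r_i}=u_j^\top W$. Summing over rank classes gives, for every $W$,

$$
F(W)=-\sum_{j\le r}w_j\big[(W-M)v_jv_j^\top+u_ju_j^\top(W-M)\big],\qquad
w_j=\sigma_j\sum_{i:r_i\ge j}p_i.\tag{11}
$$

This vanishes at $X^*+Z$ for $Z\in\mathcal B$. Put $R=M_{22}$. Linearizing with (8) yields

$$
((Je)_{11})_{jl}=-(w_j+w_l)(e_{11})_{jl},\qquad
(Je)_{[j]}=-w_j(s_jI-\widehat R)\,G_je_{[j]}.\tag{12}
$$

Both $s_jI-\widehat R$ and $G_j$ are positive definite, so $J$ has negative eigenvalues. ∎

### C. Proof of Theorem 1

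First suppose that $\|W_0-X^*\|\le\delta$. Fix a small $\rho>0$. Let $\zeta$ be the first $t$ at which $\|e_t\|>\rho$ or $\|Z_t-Z(th^2)\|>\rho$, capped at $T$. Steps have size $O(h)$, so (9) and (10) hold uniformly up to $\zeta$. Write $\mathbb E_t$ for expectation given the past.

**Step 1: The visible error.** Let $\Pi(Z)\succ0$ solve $J^\top\Pi+\Pi J=-I$. It is smooth in $Z$. For $V_t=\langle e_t,\Pi(Z_t)e_t\rangle$ and $t<\zeta$,

$$
V_{t+1}-V_t=2h\langle e_t,\Pi\tilde F_\parallel\rangle+O(h\|e_t\|^3+h^2).
$$

For small $\rho$, this gives $\mathbb E_tV_{t+1}\le(1-ch)V_t+Ch^2$ and $|V_{t+1}-V_t|\le C(h\sqrt{V_t}+h^2)$. Consequently,

$$
\mathbb E_tV_{t+1}^2\le(1-2ch)V_t^2+Ch^2V_t+Ch^4\le(1-ch)V_t^2+Ch^3.
$$

Summing the two recursions and using $Th^2\le\tau_0$, we obtain

$$
h\,\mathbb E\sum_{t<\zeta}\|e_t\|^2\le C,\qquad
h\,\mathbb E\sum_{t<\zeta}\|e_t\|^4\le C(\delta^4+h).\tag{13}
$$

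Also, $V_{t\wedge\zeta}^2+Ch^3(T-t\wedge\zeta)$ is a nonnegative supermartingale. Hence

$$
\mathbb P\Big(\max_{t\le\zeta}\|e_t\|\ge\lambda\Big)\le C(\delta^4+h)/\lambda^4.\tag{14}
$$

**Step 2: The tail.** The quadratic map $\Phi_Z$ is smooth in $Z$. By (4), its symmetric bilinear form satisfies $2\Phi_Z(e,Je)=-Q_Z(e)$. By (10), the increment of $Z_t+\Phi_{Z_t}(e_t)$ equals

$$
h\tilde F_{22}+2h\Phi_{Z_t}(e_t,\tilde F_\parallel)+h^2\tilde S_{22}+h^2\Phi_{Z_t}(\tilde F_\parallel)+O(\mathcal R_t),
$$

where $\mathcal R_t=h\|e_t\|^3+h^2\|e_t\|+h^3$. By (9), the conditional means of the first two terms cancel up to $O(h\|e_t\|^3)$. The conditional mean of the increment is therefore $h^2(S+D)(Z_t)+O(\mathcal R_t)$.

Cauchy–Schwarz and (13) give $\mathbb E\sum_{t<\zeta}\mathcal R_t\le C(\delta^2+\sqrt h)$. Each increment is $O(h\|e_t\|+h^2)$. By (13) and Doob's inequality, the maximum of the martingale part has second moment at most $Ch$. Gronwall's inequality now gives

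$$
\max_{t\le\zeta}\|Z_t-Z(th^2)\|\le C\Big(\delta+\max_{t\le\zeta}\|e_t\|^2+\mathcal E\Big),\qquad
\mathbb E\,\mathcal E\le C(\delta^2+\sqrt h),
$$

for a nonnegative random variable $\mathcal E$.

Together with (14), this shows that both errors tend to zero in probability as $\delta,h\to0$, uniformly up to $\zeta$. In particular, $\mathbb P(\zeta=T)\to1$. Before $\zeta$, we have $\|W_t^r-X^*\|\le C\|e_t\|$. So (13) and Markov's inequality give the bound for the truncated model.

**Step 3: The initial phase.** Let $W_0$ be attracted and fix $\delta$. Choose a time $u_0$ at which the flow is within $\delta/2$ of $X^*$.

During the first $\lfloor u_0/h\rfloor$ rounds, (2) is an Euler scheme for this flow, with $F$ smooth near the path. Its accumulated martingale error is $O(\sqrt h)$ in $L^2$. By Gronwall's inequality, with probability tending to one the iterates stay near the path and end within $\delta$ of $X^*$.

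These rounds shift slow time by $O(h)$ and contribute $O(h)$ to the average error. Apply Steps 1 and 2 from that round onward, and take $\delta$ arbitrarily small. ∎

## IX. Proof of Theorem 2

**(a)** For symmetric $Y$, we have $x^\top[Y]_{\rm ur}\,y=\frac12(\omega_+^\top Y\omega_+-\omega_-^\top Y\omega_-)$. Also, $G_j\omega_\pm=\omega_\pm/(s_j\mp z)$. With $e(u)=\exp(uJ)\chi$, definition (4) gives

$$
x^\top Q_Z(e(u))\,y=\frac12\frac d{du}\sum_j\left[\frac{(\omega_+^\top e_{[j]}(u))^2}{s_j-z}-\frac{(\omega_-^\top e_{[j]}(u))^2}{s_j+z}\right].
$$

Integrate over $u\ge0$, use $e(u)\to0$, and take expectations.

**(b)** By definition,

$$
\chi_{[j]}=-s_j\sum_{i:r_i\ge j}p_i\,(\bar g_i)_{[j]}.\tag{15}
$$

The clients are independent, and the weights are bounded below on $\overline{\mathcal B}$. Hence $\mathbb E\chi_{[r]}\chi_{[r]}^\top\succeq cI$.

The right derivative of $z=\|Z(\tau)\|_2$ is the maximum of $x^\top\dot Zy$ over leading singular pairs. Since $S$ and $\chi$ are bounded, (6) bounds this derivative by $C-c/(s-z)$, which is negative near $s$. The solution therefore stays in a compact subset of $\mathcal B$.

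**(c)** By (15), $\chi_{[j]}$ has covariance $\mu_jI$. By (12) with $R=0$, the map $J$ acts on $e_{[j]}$ as $J_j=-w_js_jG_j$, which is symmetric and commutes with $G_j$. Thus

$$
D(Z)=\sum_j\mu_j\Big[G_j\int_0^\infty2J_j\exp(2uJ_j)\,du\Big]_{\rm ur}
=-\sum_j\mu_jZ(s_j^2I-Z^\top Z)^{-1}.
$$

This is the gradient of the barrier in (7). Substitution verifies the stated solution. ∎

## X. Proofs of Theorems 3 and 4

### A. Estimates Without a Spectral Gap

Let $X^*=M$. Fix $0<\rho<s/2$ such that $s+\rho<s_{r-1}-\rho$ if $r\ge2$. We work in the region

$$
\Omega=\{W:\ \|e\|\le\rho,\ \|Z\|_2\le s+\rho\}.
$$

Take any SVD of $W\in\Omega$. Split $u_j=(\alpha_j;a_j)$ and $v_j=(\beta_j;b_j)$ after $r$ coordinates, and put

$$
\theta_j=(a_j;b_j),\qquad\vartheta^2=\sum_{j\le r}\|\theta_j\|^2\le2r,\qquad z=\|Z\|_2.
$$

The quantity $\vartheta$ measures how much of the tail the clients see. It need not be small.

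**Lemma 2.** *The following hold on $\Omega$.*

1. $\sigma_r\ge s-\|e\|$ *and* $\sigma_r^2\ge z^2-C\|e\|^2$.
2. *If* $z-s>4\sqrt r\|e\|$, *then* $\vartheta>1$.
3. $\|W^r-M\|+\|F\|\le C(\vartheta+\|e\|)$ *and* $\|F_{22}\|\le C\vartheta^2$.
4. *For every* $Y$, $\ \langle F_{22},Z-Y\rangle\le-\sum_{j\le r}w_j\sigma_j(\sigma_j-\|Y\|_2)\|\theta_j\|^2+C\vartheta\|e\|$.
5. $\langle F,e\rangle\le-c\|e\|^2+C\vartheta^2\|e\|^2$.

*Proof.* **Item 1.** Compression does not increase singular values. Compressing to the upper left block gives the first bound, and hence $c\le w_j\le C$ in (11).

For $r=1$, the second bound is immediate. Otherwise, compress $W$ to the first $r-1$ coordinates and a leading singular pair of $Z$. The resulting $r\times r$ matrix $W'$ satisfies

$$
W'^\top W'\succeq\begin{pmatrix}(z^2+c)I&m\\m^\top&z^2\end{pmatrix},\qquad\|m\|\le C\|e\|.
$$

Completing the square shows that its least eigenvalue is at least $z^2-\|m\|^2/c$.

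**Item 2.** The matrix $\sum_{j\le r}\alpha_j\alpha_j^\top$ is at most $I$ and has trace $r-\sum_{j\le r}\|a_j\|^2$. The same holds with $\beta_j,b_j$. Therefore $\sum_{j\le r}\alpha_j^\top\Sigma\beta_j\le\operatorname{tr}\Sigma-s\vartheta^2/2$, and

$$
\sum_{j\le r}\sigma_j=\sum_{j\le r}u_j^\top Wv_j\le\operatorname{tr}\Sigma+(z-s)\vartheta^2/2+\sqrt r\|e\|.
$$

Comparison with $M+Z$ bounds the left side below by $\operatorname{tr}\Sigma+z-s-\sqrt r\|e\|$. Thus $(z-s)(1-\vartheta^2/2)\le2\sqrt r\|e\|$, which gives the claim.

**Item 3.** The projections $P_u=\sum_{j\le r}u_ju_j^\top$ and $P_v=\sum_{j\le r}v_jv_j^\top$ lie within $\sqrt2\,\vartheta$ of the projections onto the first $r$ coordinates. Since $W^r=P_uW$, this bounds $W^r-M$.

The upper part of $(W-M)v_j$ equals that of $ev_j$, and its lower part is $\sigma_ja_j$. The transposed statement also holds. By (11), this bounds $F$ and gives

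$$
F_{22}=-2\sum_{j\le r}w_j\sigma_ja_jb_j^\top.
$$

**Item 4.** The lower parts of the singular vector equations read

$$
(\sigma_jI-\widehat Z)\theta_j=\gamma_j,\qquad\gamma_j=(e_{21}\beta_j;\ e_{12}^\top\alpha_j),\qquad\|\gamma_j\|\le\|e\|.\tag{16}
$$

Now $\langle F_{22},Z-Y\rangle=-\sum_jw_j\sigma_j\theta_j^\top(\widehat Z-\widehat Y)\theta_j$. Insert $\theta_j^\top\widehat Z\theta_j=\sigma_j\|\theta_j\|^2-\theta_j^\top\gamma_j$ and $\theta_j^\top\widehat Y\theta_j\le\|Y\|_2\|\theta_j\|^2$.

**Item 5.** Put $n_j=\|ev_j\|^2+\|e^\top u_j\|^2$, so that $n_j\ge\|\gamma_j\|^2$. The description of $(W-M)v_j$ in item 3 gives

$$
\langle F,e\rangle=-\sum_{j\le r}w_j\big(n_j-\|\gamma_j\|^2+\sigma_j\theta_j^\top\gamma_j\big).
$$

By (16) and item 1,

$$
2\sigma_j\theta_j^\top\gamma_j=\|\gamma_j\|^2+\theta_j^\top(\sigma_j^2I-\widehat Z^2)\theta_j\ge\|\gamma_j\|^2-C\vartheta^2\|e\|^2.
$$

Each bracket is therefore at least $n_j/2-C\vartheta^2\|e\|^2$. Finally, since $e_{22}=0$,

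$$
\sum_jn_j=\|eP_v\|^2+\|P_ue\|^2\ge\tfrac12\|e\|^2-C\vartheta^2\|e\|^2.\qquad∎
$$

### B. Proof of Theorem 3

Truncation to rank $r_i$ is smooth near $M$ and bounded on bounded sets. Since $W^{r_i}$ is a truncation of $W^r$, Lemma 2(3) gives $\|W^{r_i}-M^{r_i}\|\le C(\vartheta+\|e\|)$. The weights, and hence $S$, are Lipschitz on bounded sets. The last $d-r$ rows of $B_i$ and the last $k-r$ columns of $A_i$ are $O(\vartheta)$. On $\Omega$, Lemma 1 therefore becomes

$$
e^+=e+hF_\parallel+O(h^2),\qquad
Z^+=Z+hF_{22}+h^2S(Z)+O\big(h^2(\vartheta+\|e\|+h)\big).\tag{17}
$$

**Step 1: The visible error stays small.** Put $\phi=\|e\|^2+h$. Use Lemma 2(3) and (5) for $e$, and Lemma 2(4) with $Y=0$ for $Z$. With Young's inequality, we obtain constants $c',C'$ such that

$$
\begin{aligned}
\phi^+&\le\phi-c'h\|e\|^2+C'h\vartheta^2\phi+C'h^3,\\
\|Z^+\|^2&\le\|Z\|^2-c'h\vartheta^2+C'h\phi.
\end{aligned}\tag{18}
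$$

Exposure of the tail may increase $\phi$, but it also drains $Z$. These effects cancel in $\mathcal L=\log\phi+(C'/c')\|Z\|^2$, which satisfies

$$
\mathcal L^+-\mathcal L\le h\big(-c'\|e\|^2/\phi+C\phi\big).
$$

If $\|e\|^2\ge h$ and $\phi$ is below a fixed small constant, then $\mathcal L$ decreases. If $\|e\|^2<h$, then $\phi^+\le3h$. Since $Z$ is bounded on $\Omega$, induction gives $\mathcal L_t\le\log(\|W_0-M\|^2+3h)+C$. For small $\varepsilon$, this keeps $\phi$ below the required constant. Hence

$$
\|e_t\|\le C\varepsilon
$$

up to and including the first exit from $\Omega$.

**Step 2: The tail barely overshoots.** Let $\Delta_t=\|Z_t-\operatorname{clip}Z_t\|$. Suppose that $z-s\ge C''\varepsilon$, for a sufficiently large constant $C''$. Lemma 2(1) and (2) give $\sigma_r-s\ge C''\varepsilon/2$ and $\vartheta>1$. Item 4 then gives $\langle F_{22},Z_t-\operatorname{clip}Z_t\rangle\le-\varepsilon$, so

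$$
\Delta_{t+1}^2\le\|Z_{t+1}-\operatorname{clip}Z_t\|^2\le\Delta_t^2-2h\varepsilon+Ch^2\le\Delta_t^2.
$$

If instead $z-s<C''\varepsilon$, then $\Delta_{t+1}\le C\varepsilon$ directly. Thus $\Delta_t\le C\varepsilon$ up to and including the first exit. For small $\varepsilon$, Steps 1 and 2 show that no exit occurs.

**Step 3: Exposure is rare.** Take a window of at most $\lceil h^{-2}\rceil$ rounds. On it, put $\mathsf A=h\sum_t\|e_t\|^2$ and $\mathsf B=h\sum_t\vartheta_t^2$. Summing (18) gives $\mathsf A\le C\varepsilon^2(1+\mathsf B)$ and $\mathsf B\le C(1+\mathsf A)$. For small $\varepsilon$, it follows that

$$
\mathsf A\le C\varepsilon^2,\qquad\mathsf B\le C.
$$

With Lemma 2(3), this proves (c).

Define $\varrho_t=h\vartheta_t\|e_t\|+h^2(\vartheta_t+\varepsilon)$. On every such window, Cauchy–Schwarz gives

$$
\sum_t\varrho_t\le\sqrt{\mathsf{AB}}+C\sqrt{h\mathsf B}+C\varepsilon\le C\varepsilon.\tag{19}
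$$

For $Y\in\overline{\mathcal B}$, Lemma 2(1) and (4) give $\langle F_{22},Z-Y\rangle\le C\vartheta\|e\|$. By (17) and Lemma 2(3),

$$
\big\langle Z_{t+1}-Z_t-h^2S(Z_t),\ Z_t-Y\big\rangle\le C\varrho_t,\qquad
\|Z_{t+1}-Z_t\|^2\le C\varrho_t.\tag{20}
$$

**Step 4: Proof of (a).** Put $\Xi_t=Y_t+h^2S(Y_t)-Y_{t+1}$, so that $\|\Xi_t\|\le Ch^2$. The projection inequality gives $\langle\Xi_t,\operatorname{clip}Z_t-Y_{t+1}\rangle\le0$. Hence

$$
\langle\Xi_t,Z_t-Y_t\rangle\le Ch^2(\Delta_t+h^2)\le C\varrho_t.
$$

Expand the square, apply (20) with $Y=Y_t$, and use the Lipschitz bound on $S$. This yields

$$
\|Z_{t+1}-Y_{t+1}\|^2\le(1+Ch^2)\|Z_t-Y_t\|^2+C\varrho_t.
$$

By (19) and Gronwall's inequality, $\|Z_t-Y_t\|^2\le C_{\tau_0}\varepsilon$ for $th^2\le\tau_0$. Together with Step 1, this proves (a). For constant $S$, all the $Y_t$ share its singular vectors, so $Y_t=\operatorname{clip}(th^2S)$.

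**Step 5: Proof of (b).** For $Y\in\overline{\mathcal B}$,

$$
\|Yy_l-sx_l\|^2+\|Y^\top x_l-sy_l\|^2\le4s\,(s-x_l^\top Yy_l).
$$

Compress $Y$ to the orthogonal complements of the $x_l$ and of the $y_l$, and add $s\sum_lx_ly_l^\top$. The result lies in $\mathcal F$. Its squared distance from $Y$ is at most the sum over $l$ of the left sides above. Hence

$$
\operatorname{dist}(Y,\mathcal F)^2\le\frac{4s}{c_n}\Big(s\sum_lc_l-\langle S,Y\rangle\Big).\tag{21}
$$

Let $\psi_t=\operatorname{dist}(Z_t,\mathcal F)^2$. Apply (20) to the point of $\mathcal F$ nearest to $Z_t$, noting that $\langle S,\cdot\rangle=s\sum_lc_l$ on $\mathcal F$. Then apply (21) to $\operatorname{clip}Z_t$ and use $\Delta_t\le C\varepsilon$. We obtain

$$
\psi_{t+1}\le\psi_t+2h^2\Big(\langle S,Z_t\rangle-s\sum_lc_l\Big)+C\varrho_t\le(1-ch^2)\psi_t+C\varrho_t.
$$

At $t_1=\lceil s/(c_nh^2)\rceil$, we have $Y_{t_1}\in\mathcal F$, so (a) gives $\psi_{t_1}\le C\varepsilon$. Each later window contracts $\psi$ by a fixed factor and adds at most $C\varepsilon$, by (19). Thus $\psi_t\le C\varepsilon$ for all $t\ge t_1$. ∎

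### C. Proof of Theorem 4

Let $q=\operatorname{rank}M<r$ and $\delta=\|W-M\|$. Identity (11) still holds, and gives

$$
-\langle F,W-M\rangle=\sum_{j\le r}w_jm_j,\qquad m_j=\|(W-M)v_j\|^2+\|(W-M)^\top u_j\|^2.
$$

Put $\kappa^2=\sum_{j\le q}m_j$. Express $M$ in the singular bases of $W$, split after $q$ coordinates. Its off-diagonal blocks have norm at most $\min(\kappa,\delta)$, and $\sigma_{\min}(M_{11})\ge\sigma_q(M)-2\delta$. Since $M$ has rank $q$, we have $M_{22}=M_{21}M_{11}^{-1}M_{12}$. For small $\delta$, this gives $\|M_{22}\|\le\kappa/2$. It follows that

$$
\delta\le C(\kappa+\sigma_{q+1}),\qquad\sqrt{m_{q+1}}\ge\sigma_{q+1}-\kappa/2.
$$

If $\sigma_{q+1}\le\kappa$, the first $q$ terms of $\sum_jw_jm_j$ total at least $c\kappa^2\ge c\delta^2$. Otherwise, term $q+1$, which is present because $q<r$, is at least $c\sigma_{q+1}^3\ge c\delta^3$. In both cases, $\langle F,W-M\rangle\le-c\delta^3$.

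Since $\|F\|\le C\delta$, Lemma 1 yields

$$
\delta_{t+1}^2\le\delta_t^2-2ch\delta_t^3+Ch^2\delta_t+Ch^4.
$$

If $\delta_t\ge C'\sqrt h$ for a large constant $C'$, then $\delta_{t+1}^2\le\delta_t^2-ch\delta_t^3$, and so $1/\delta_{t+1}\ge1/\delta_t+ch/2$. Otherwise, $\delta_{t+1}\le2C'\sqrt h$. Induction keeps $\delta_t$ small and gives the stated bound. Squaring and averaging gives $T^{-1}\sum_{t<T}\delta_t^2\le C(h+1/(hT))$. ∎
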